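# Learning with two moduli is as hard as low-noise LPN

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider learning, from noiseless uniform random examples, a function which takes several unknown parities of its input and counts the ones modulo 3. Boneh, Ishai, Passelègue, Sahai and Wu conjectured that this is a weak pseudorandom function. We prove their conjecture for polynomial-size adversaries, assuming that learning parity with noise (LPN) in dimension $n$ is hard for polynomial-size circuits at some noise rate $2^{-\omega(\sqrt{\log n})}$. The same holds for any two distinct primes, under the corresponding assumption over the first of the two fields. Under these assumptions, programs over a finite group are learnable in polynomial time from their group-valued outputs if and only if the group is nilpotent. The proof removes the noise from LPN samples using matrices which have full rank in one characteristic and strong divisibility properties in another.

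## 1 Introduction

### 1.1 Background and motivation

The junta learning algorithm of Mossel, O'Donnell and Servedio [18] combines two methods. The first searches for a Fourier coefficient of low degree. The second applies Gaussian elimination to a polynomial of low degree over $\mathbf{F}_2$. Valiant's faster algorithm [19] has the same two parts. A basic question behind this work is whether a noiseless function must be hard to learn once it escapes both methods.

The standard source of hardness under the uniform distribution is learning parity with noise, or LPN [6]. Juntas, decision trees and DNF formulas all reduce to its sparse version [13]. It is more delicate to transfer hardness in the other direction. A learner for a noiseless class may fail because of a single wrong label, as Gaussian elimination does.

We study perhaps the simplest function which escapes both methods. For a matrix $A$ over $\mathbf{F}_2$, let
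$$f_A(x)=\big(\text{number of ones in } Ax\big) \bmod 3 .$$
For a typical $A$ every nonconstant Fourier coefficient is exponentially small, and counting modulo 3 has high degree over $\mathbf{F}_2$. If 3 is replaced by 2, 4 or 8, Gaussian elimination learns the function in polynomial time.

Boneh, Ishai, Passelègue, Sahai and Wu [8] conjectured that $f_A$ is a *weak pseudorandom function*: for random $A$, its values at random inputs cannot be told from random values. The function is attractive because it is cheap to evaluate in secure computation, and a family of protocols has been built on it and its variants (see [8, 11]). The evidence for the conjecture has been resistance to known attacks. To our knowledge no reduction from a standard assumption was known.

### 1.2 Our results

Our main result (Theorem 10) is that $f_A$ is a weak pseudorandom function if LPN is hard for polynomial-size circuits at some noise rate $2^{-\omega(\sqrt{\log n})}$. We call this assumption *low-noise LPN*. It follows from hardness at noise rate $n^{-\delta}$ for any fixed $0<\delta<1$, and in particular from the assumption behind Alekhnovich's cryptosystem [1]. The theorem also covers linear forms modulo $p$ summed modulo $q$, for any distinct primes $p$ and $q$, under low-noise LPN over $\mathbf{F}_p$.

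The method has several further consequences.

- Under LPN at noise rate $n^{-\delta}$, the version of $f_A$ with many outputs [11] is a weak pseudorandom function, when the number of outputs is a small power of the input length (Theorem 11).
- Under low-noise LPN over every prime field, programs over a fixed finite group are learnable from their group-valued outputs exactly when the group is nilpotent (Theorem 12). In the nilpotent case the algorithm is Gaussian elimination.
- Under low-noise LPN over $\mathbf{F}_2$, read-once permutation branching programs of width 3 cannot be learned in polynomial time from uniform examples, even if the variable order is known (Theorem 13).
- Consider juntas which count parities modulo $q$. The exponent of learning them is bounded when $q$ is a power of 2. It is unbounded when $q$ is odd, assuming that sparse parities are hard at noise rate $n^{-\delta}$ (Theorem 14).

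Our reductions are non-uniform, and they cover at most quasipolynomially many examples. We do not prove the exponential security which is also conjectured in [8].

We compare these results with earlier work. Ding, Jain and Komargodski [10] built a different weak pseudorandom function from LPN, in $\mathrm{NC}^1$. Hardness of learning depth-three circuits under the uniform distribution is known from assumptions on local pseudorandom generators [2, 9]. The function $f_A$ has depth two, with modular gates. Vardi [20] recently derived hardness of learning juntas from subexponential LWE, in the distribution-free model. For nonsolvable groups, hardness of learning programs follows from the hardness of factoring [3, 17]. That argument does not apply to solvable groups. Indeed, programs over $S_3$ are learnable when membership queries are allowed [5].

Two earlier ideas are related to our proof. Reductions from learning with errors to learning with rounding also replace a noisy label by a deterministic one (see [7]). Golowich, Moitra and Rohatgi [15] reshape LPN noise by taking random linear combinations of samples, and find the required distribution by a perturbation argument. Our Lemma 8 is a perturbation argument of a similar kind.

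### 1.3 Organization

Section 2 contains the definitions. Section 3 reduces the problem to a question about the level sets of a counting function. Section 4 answers that question and proves the main theorem. Section 5 treats many outputs, groups, branching programs and juntas.

## 2 Preliminaries

An *example* of a function $f$ is a pair $\langle x,f(x)\rangle$ with $x$ uniform. A learner receives independent examples and outputs a hypothesis, which may be any circuit. Its *error* is the probability that the hypothesis and $f$ differ on a uniform input.

A *distinguisher* is a circuit. Its *advantage* is the absolute difference of its acceptance probabilities on two distributions. A quantity is *negligible* if it is $n^{-\omega(1)}$. Distance between distributions means total variation distance. The *weight* $|z|$ of a vector is its number of nonzero entries.

**Definition 1** *Let $p$ be a prime. An element of $\mathbf{F}_p$ is $\eta$-noise if it is $0$ with probability $1-\eta$ and otherwise uniform among the nonzero elements. An LPN sample with secret $s\in\mathbf{F}_p^n$ is a pair $(a,\ a\cdot s+z)$, where $a$ is uniform and $z$ is independent $\eta$-noise.*

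*LPN over $\mathbf{F}_p$ is hard at rate $\eta(n)$ if, for uniform $s$, polynomial-size circuits have negligible advantage in distinguishing independent LPN samples from uniform pairs. The low-noise LPN assumption over $\mathbf{F}_p$ says that this holds for some $\eta\ge 1/n$ with $\log(1/\eta)/\sqrt{\log n}\to\infty$.*

### 2.1 Counting functions

We treat all pairs of moduli at once. Fix a prime $p$ and a nontrivial finite abelian group $V$ whose exponent $q$ is not divisible by $p$. Fix a map $\phi:\mathbf{F}_p\to V$ with $\phi(0)=0$ whose values generate $V$. Constants below may depend on $p$, $V$ and $\phi$.

**Definition 2** *For a vector $u$ over $\mathbf{F}_p$ of any length, let $F(u)=\sum_i\phi(u_i)$. For a key $A\in\mathbf{F}_p^{m\times N}$, let $f_A(x)=F(Ax)$.*

The function in the introduction has $p=2$, $V=\mathbf{Z}_3$ and $\phi(1)=1$. The mod-$p$/mod-$q$ function has $V=\mathbf{Z}_q$ and $\phi(u)=u \bmod q$ for $0\le u<p$.

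We call $f_A$ a *weak pseudorandom function* if, for uniform $A\in\mathbf{F}_p^{N\times N}$, polynomial-size circuits have negligible advantage in distinguishing its examples from uniform elements of $\mathbf{F}_p^N\times V$. Such a function cannot be learned to error $1/4$ in polynomial time, since one could test the hypothesis on fresh examples.

For uniform $u\in\mathbf{F}_p^L$, the value $F(u)$ is within $2^{-\Omega(L)}$ of uniform on $V$. To see this, let $\chi$ be a nontrivial character of $V$. Then $\chi\circ\phi$ is nonconstant, so $|\mathrm{E}\,\chi(F(u))|=|\mathrm{E}\,\chi(\phi(u_1))|^L=2^{-\Omega(L)}$.

## 3 Reduction tools

We give two reductions. The first turns noisy parity samples into noiseless examples for one special key. The second makes the key random.

### 3.1 Removing the noise

The plan is to mix a batch of LPN samples with a hidden matrix $M$, shift their labels by a hidden vector $v$, and present the shifted labels as additional *input* variables. The linear forms of the resulting input will have values $v+Mz$, where $z$ is the noise. We do not know $z$, so we need $F(v+Mz)$ to be predictable without it.

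**Definition 3** *A sampler of length $L$ for $F$ is a distribution on pairs $(v,M)$, where $v\in\mathbf{F}_p^L$ and $M\in\mathbf{F}_p^{L\times L'}$ has rank $L$. It has error $\gamma$ at rate $\eta$ if*
$$\big(v+Mz,\ F(v)\big)\quad\text{is within }\gamma\text{ of}\quad\big(u,\ F(u)\big).$$
*Here $u$ is uniform, and $z$ consists of $L'$ independent $\eta$-noise entries which are independent of $(v,M)$.*

**Proposition 4** *Draw $(v,M)$ from a sampler with error $\gamma$ at rate $\eta$. Let $X\in\mathbf{F}_p^{L'\times n}$ and $b\in\mathbf{F}_p^{L'}$ be independent of $(v,M)$, and put*
$$Y=(MX\mid Mb+v)\in\mathbf{F}_p^{L\times(n+1)}.$$

1. *If $(X,b)$ consists of LPN samples with secret $s$ and rate $\eta$, then $\langle Y,F(v)\rangle$ is within $\gamma$ of an example of the function $Y\mapsto F(Y\tilde s)$, where $\tilde s=(-s,1)$.*
2. *If $(X,b)$ is uniform, then $Y$ is uniform and independent of $F(v)$, and $F(v)$ is within $\gamma$ of $F(u)$ for uniform $u$.*

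**Proof:** In the first case $b=Xs+z$, so $Y\tilde s=v+Mz$. Since $M$ has rank $L$, the matrix $MX$ is uniform and independent of $(v,M,z)$. Hence $(MX,\,Y\tilde s,\,F(v))$ is within $\gamma$ of $(U,u,F(u))$, where $U$ and $u$ are independent and uniform. For fixed $s$, the map which sends $Y$ to its first $n$ columns together with $Y\tilde s$ is a bijection. This proves the first claim.

In the second case $M(X\mid b)$ is uniform for every fixed $(v,M)$, and hence so is $Y$. The claim about $F(v)$ follows from Definition 3. $\square$

### 3.2 One key is enough

If we read $Y$ as a vector of length $L(n+1)$, the function in Proposition 4 is $f_{A_0}$ for a block diagonal key $A_0$ of rank $L$. A standard change of basis randomizes such a key.

**Proposition 5** *Let $N\ge N_0\ge L$ and $m\ge L$. There is a random transformation of lists of labeled inputs with the following properties.*

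1. *For every $A_0\in\mathbf{F}_p^{L\times N_0}$ of rank $L$, it maps a list of examples of $f_{A_0}$ to within $p^{L-N}$ of a list of examples of $f_A$, where $A\in\mathbf{F}_p^{m\times N}$ is uniform.*
2. *It maps uniform pairs to uniform pairs.*

*Once its random choices are fixed, it is computed by a circuit of size $\mathrm{poly}(m,N)$ per example.*

**Proof:** Pad each input with fresh uniform coordinates to length $N$, and pad $A_0$ with zero columns. Choose, once for the whole list, a uniform invertible $N\times N$ matrix $R$ and a uniform $A'\in\mathbf{F}_p^{(m-L)\times N}$. Map $\langle y,\ell\rangle$ to $\langle Ry,\ \ell+F(A'Ry)\rangle$. Uniform pairs remain uniform.

For examples of $f_{A_0}$, the new inputs are uniform and independent of $(R,A')$. They are labeled by the key whose rows are those of $A_0R^{-1}$ followed by those of $A'$. The matrix $A_0R^{-1}$ is uniform among matrices of rank $L$, and a uniform $L\times N$ matrix has smaller rank with probability at most $p^{L-N}$. $\square$

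## 4 Pseudorandomness via structural properties of counting functions

It remains to construct a sampler. We first show that typical points lie at the center of a full-rank linear image of a Hamming ball on which $F$ is constant. We then weight these images so that they average to nearly the uniform distribution.

Call $M$ a *frame of radius $w$ at $v$* if its rows are linearly independent and $F(v+Mz)=F(v)$ whenever $|z|\le w$.

Our frames come from a classical object, the incidence matrix of points and hyperplanes. Let $H_d$ be the matrix over $\mathbf{F}_p$ with a row for each $x\in\mathbf{Z}_q^d$ and a column for each $(a,c)\in\mathbf{Z}_q^d\times\mathbf{Z}_q$. The entry is $1$ if $a\cdot x=c$ and $0$ otherwise. Let $H_d^*$ be obtained by deleting the row $x=0$ and all columns with $c=0$.

**Theorem 6** *The rows of $H_d$ are linearly independent over $\mathbf{F}_p$, and so are the rows of $H_d^*$. Moreover, for every $\beta\in\mathbf{F}_p$ and every $z$ of the appropriate length with $|z|<d$,*
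$$F(\beta\mathbf 1+H_dz)=0,\qquad F(\beta\mathbf 1+H_d^*z)=-\phi(\beta).$$

**Proof:** Suppose $\mu:\mathbf{Z}_q^d\to\mathbf{F}_p$ sums to zero on every set $\{x: a\cdot x=c\}$. Since $p\nmid q$, some extension of $\mathbf{F}_p$ contains a primitive $q$th root of unity $\zeta$. We have $\sum_x\mu(x)\zeta^{a\cdot x}=0$ for every $a$, so $\mu=0$ by Fourier inversion. Thus the rows of $H_d$ are independent.

Now let $\mu$ be a linear dependency among the rows of $H_d^*$. Define $\mu(0)$ so that the total sum of $\mu$ is zero. Then $\mu$ sums to zero on the sets with $c=0$ as well, so again $\mu=0$.

For the second claim, let $(a_1,c_1),\dots,(a_r,c_r)$ be the support of $z$, with $r<d$. The entry of $\beta\mathbf 1+H_dz$ in row $x$ depends only on $(a_1\cdot x,\dots,a_r\cdot x)$. The kernel of this homomorphism has index dividing $q^r$, so its order is a multiple of $q$. Each value therefore occurs a multiple of $q$ times, and the sum of $\phi$ over all rows is $0$. If every $c_j$ is nonzero, the entry in row $0$ is $\beta$. Deleting that row leaves the sum $-\phi(\beta)$. $\square$

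So far we have frames at constant vectors of two consecutive lengths. We assemble them into frames at other vectors.

**Theorem 7** *Let $w\ge1$, $B=q^{w+1}$, $L=B^6$ and $v\in\mathbf{F}_p^L$.*

1. *Suppose each symbol which occurs in $v$ occurs at least $B^2$ times. Then $v$ has a frame of radius $w$ with $2qL$ columns, each of weight at most $B$.*
2. *If $p=2$, every $v$ has a frame of radius $w$ with $2qL$ columns.*

**Proof:** Every integer which is at least $B^2$ is a sum of copies of $B$ and $B-1$. So in the first case we can partition the coordinates into blocks of these two sizes, with $v$ constant on each block. Let $M$ be block diagonal, with $H_{w+1}$ on the blocks of size $B$ and $H^*_{w+1}$ on the others. By Theorem 6 this is a frame. Each block has at most $qB\le 2q(B-1)$ columns, so we may pad $M$ with zero columns to reach $2qL$.

For the second claim we may assume that one symbol, say $1+\beta$, occurs fewer than $B^2$ times. To each coordinate with this symbol attach $q-1$ blocks of size $B-1$ on which $v$ equals $\beta$. Give each of these blocks its own copy of $H^*_{w+1}$. Add one further column, equal to $1$ on the rare coordinate and on all its attached blocks. The rows are independent because the matrix is block triangular.

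Suppose $|z|\le w$ and $z$ has entry $z_0$ in the added column. By Theorem 6, these coordinates contribute
$$\phi(1+\beta+z_0)-(q-1)\phi(\beta+z_0)=\phi(1+\beta+z_0)+\phi(\beta+z_0)=\phi(0)+\phi(1)$$
to $F(v+Mz)$. This does not depend on $z$. We have used fewer than $qB^3\le B^4$ coordinates, with at most $2q$ columns per row. At least $B^2$ coordinates remain, all equal to $\beta$, and we treat them as in the first case. $\square$

The radius $\Theta(\log L)$ is optimal for the mod-2/mod-3 function. We first claim that a nonzero $\mathbf{F}_3$-combination of characters of $\mathbf{F}_2^{L'}$ which vanishes on the ball of radius $w$ has at least $2^{w+1}$ terms. This is clear for $w=0$. Otherwise write it as $g_0+(-1)^{z_j}g_1$, with $g_0$ and $g_1$ nonzero and free of $z_j$. Both vanish on the ball of radius $w-1$, and induction applies. Now for a frame, $\sum_i(-1)^{(v+Mz)_i}-\sum_i(-1)^{v_i}$ is such a combination, with at most $L+1$ terms.

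If we simply chose $v$ uniformly, the noise would move $v+Mz$ noticeably away from uniform. We compensate by changing the distribution of $v$.

The *type* of a vector records how often each symbol occurs in it. Let $\pi$ be the distribution of the type of a uniform vector in $\mathbf{F}_p^L$, and let $\mathcal G$ be a set of types. Suppose that for each $\tau\in\mathcal G$ we have a vector $v_\tau$ of type $\tau$, and a frame $M_\tau$ of radius $w$ at $v_\tau$ with $L'$ columns. Let $\tilde z$ be a vector of $\eta$-noise conditioned on having weight at most $w$. Put
$$K(\tau,\tau')=\Pr[\,v_\tau+M_\tau\tilde z\text{ has type }\tau'\,].$$
For $h:\mathcal G\to\mathbf R$, write $hK(\tau')=\sum_{\tau\in\mathcal G}h(\tau)K(\tau,\tau')$.

**Lemma 8** *Let $\Lambda\ge1$. Suppose $\pi(\tau)\le\Lambda\pi(\tau')$ whenever $\tau,\tau'\in\mathcal G$ and $K(\tau,\tau')>0$. If $\eta L'\Lambda|\mathcal G|\le1/3$, then there is an $h$ such that $hK=\pi$ and $\pi/2\le h\le3\pi/2$ on $\mathcal G$.*

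**Proof:** Write $h(\tau)=\pi(\tau)g(\tau)$. The equations become $(I+E)g=\mathbf 1$, where
$$E(\tau',\tau)=\big(K(\tau,\tau')-\mathbf 1[\tau=\tau']\big)\,\pi(\tau)/\pi(\tau').$$
Since $\Pr[\tilde z\ne0]\le\eta L'$, each entry of $E$ has absolute value at most $\eta L'\Lambda$. So $E$ has norm at most $1/3$ as an operator on $\ell_\infty$. The solution $g=\sum_{j\ge0}(-E)^j\mathbf 1$ satisfies $\|g-\mathbf 1\|_\infty\le1/2$. $\square$

Such an $h$ defines a sampler. Choose $\tau$ with probability proportional to $h(\tau)$, and apply one uniformly random permutation to the coordinates of $v_\tau$ and the rows of $M_\tau$. We claim that its error is at most
$$\|hK-\pi\|_1+(\eta L')^{w+1}.\tag{1}$$
Indeed, $z$ and $\tilde z$ are within $(\eta L')^{w+1}$ of each other, and $F(v+M\tilde z)=F(v)$ always. Given its type, $v+M\tilde z$ is uniform. Its type has distribution $hK/Z$, where $Z=\sum_\tau h(\tau)$ satisfies $|Z-1|\le\|hK-\pi\|_1$. Hence $\|hK/Z-\pi\|_1\le2\|hK-\pi\|_1$, which gives (1).

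**Theorem 9** *For every sufficiently small $\eta$ there is a sampler with error $2^{-\Omega(\log^2(1/\eta))}$ at rate $\eta$. Its length $L$ satisfies $\eta^{-\Omega(1)}\le L\le\eta^{-1/2}$, and it has $2qL$ columns.*

**Proof:** Let $w$ be the largest integer for which $B=q^{w+1}$ satisfies $B^{6p+12}\le1/\eta$. Put $L=B^6$ and $L'=2qL$. Let $\mathcal G$ consist of the types in which every count is within $B^4$ of $L/p$. For small $\eta$ all these counts exceed $B^2$, so we may use the frames in the first part of Theorem 7.

The vector $M_\tau\tilde z$ has weight at most $wB\le B^2$. Suppose $\tau,\tau'\in\mathcal G$ and $K(\tau,\tau')>0$. Then $\pi(\tau)/\pi(\tau')=\prod_\beta\tau'_\beta!/\tau_\beta!$ is a product of at most $B^2$ ratios of integers within $B^4$ of $L/p$. For $B^2\ge 2p$ it is therefore at most
$$\left(\frac{1+p/B^2}{1-p/B^2}\right)^{B^2}\le e^{4p}.$$
We take $\Lambda=e^{4p}$. Since $|\mathcal G|\le(L+1)^p$, we have $\eta L'\Lambda|\mathcal G|=O(B^{-6})$, and Lemma 8 applies.

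Let $\mathcal G'$ be the set of types with all counts within $B^4/2$ of $L/p$. By Hoeffding's inequality, its complement has $\pi$-measure $\kappa\le2pe^{-B^2/2}$. A step of $K$ from $\mathcal G'$ cannot leave $\mathcal G$. So $hK$ has mass at most $3\kappa/2$ outside $\mathcal G$, while $\pi$ has mass at most $\kappa$ there. The two agree on $\mathcal G$.

Finally $\eta L'\le1/B$. By (1) the error is at most $5pe^{-B^2/2}+q^{-(w+1)^2}$, and $w=\Theta(\log(1/\eta))$. $\square$

The main theorem follows.

**Theorem 10** *There is a constant $c>0$ such that the following holds for every sufficiently small $\eta$. Let $m\ge\eta^{-1/2}$ and $N\ge(n+1)\eta^{-1/2}$. Suppose a circuit of size $S$ distinguishes $T$ examples of $f_A$, for uniform $A\in\mathbf{F}_p^{m\times N}$, from uniform pairs with advantage $\alpha$. Then a circuit of size $S+T\cdot\mathrm{poly}(m,N)$ distinguishes LPN samples of dimension $n$ and rate $\eta$ from uniform with advantage at least*
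$$\alpha-2^{-n}-T\cdot2^{-c\log^2(1/\eta)}.$$
*In particular, under low-noise LPN over $\mathbf{F}_p$, the function $f_A$ is a weak pseudorandom function.*

**Proof:** Take the sampler of Theorem 9. Apply Proposition 4 to $T$ batches of samples, with an independent pair $(v,M)$ for each batch. Then apply Proposition 5 and run the given circuit.

If the samples are LPN samples, the circuit's input is within $T\gamma+p^{L-N}$ of $T$ examples of $f_A$. Here $p^{L-N}\le2^{-n}$. If the samples are uniform, its input is within $T(\gamma+2^{-\Omega(L)})$ of uniform. This gives the stated advantage. All our random choices are independent of the samples, so by averaging we can fix them without reducing the advantage. The result is a circuit of the stated size.

For the last claim take $m=N$ and $n=\lfloor\sqrt N\rfloor$. Since $\eta\ge1/n$, the conditions on $m$ and $N$ hold for large $N$. Since $\log^2(1/\eta)/\log n\to\infty$, the loss in advantage is negligible for every polynomial $T$. $\square$

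## 5 Variants of the problem

### 5.1 Many outputs

In applications such as [11], the sum modulo 3 is replaced by a public linear map over $\mathbf{F}_3$. The outer function is then no longer symmetric, and we need a different sampler. We obtain it from a random selection of rows of $H_d^*$.

**Theorem 11** *Suppose LPN over $\mathbf{F}_2$ is hard at rate $n^{-\delta}$, where $0<\delta<1$. Then there is an $\epsilon>0$ such that the following holds for $t\le N^\epsilon$. Let $A\in\mathbf{F}_2^{N\times N}$ and $G\in\mathbf{F}_3^{t\times N}$ be uniform, and read $Ax$ as a $0/1$ vector over $\mathbf{F}_3$. Then $x\mapsto G(Ax)$ is a weak pseudorandom function, even when the distinguisher is given $G$.*

**Proof:** Put $n=\lfloor\sqrt N\rfloor$ and $\eta=n^{-\delta}$. Let $w$ be the largest integer with $L=3^{300w}\le\eta^{-1/4}$, and let $d=900w$. Choose $\epsilon$ so that $t\le\sqrt L$ for large $N$. Let $g_1,\dots,g_L$ be the first $L$ columns of $G$. For $u\in\{0,1\}^L$ put
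$$F_G(u)=\sum_iu_ig_i=\sum_i\big((-1)^{u_i}-1\big)g_i\in\mathbf{F}_3^t .$$

By the leftover hash lemma, $(G,F_G(u))$ is within $2^{-\Omega(L)}$ of uniform. Proposition 4 holds for any outer function, and Proposition 5 uses only that the outer function is a sum over coordinates. So the proof of Theorem 10 applies once we give, for all but a negligible fraction of $G$, a sampler for $F_G$ with negligible error and polynomially many columns.

Let $\mathcal P$ be the space of functions $\mathbf{F}_3^d\to\mathbf{F}_3$ of degree at most $2w$ which vanish at $0$. Fix distinct nonzero points $y_1,y_1',\dots,y_L,y_L'$ of $\mathbf{F}_3^d$, to be specified below. Draw $v\in\mathbf{F}_2^L$ and $x_i\in\{y_i,y_i'\}$ uniformly and independently, and condition on the event
$$\mathcal E:\qquad\sum_i(-1)^{v_i}P(x_i)\,g_i=0\quad\text{for all }P\in\mathcal P .$$
Let $M$ consist of the rows $x_1,\dots,x_L$ of $H_d^*$. By Theorem 6 it has rank $L$. It has at most $3L^3$ columns, so $\Pr[|z|>w]\le(3/L)^{w+1}$, which is negligible.

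Fix $z$ with $|z|\le w$. Then $(Mz)_i=e(x_i)$, where $e:\mathbf{F}_3^d\to\mathbf{F}_2$ depends on at most $w$ linear forms and $e(0)=0$. Thus $(-1)^e-1$ lies in $\mathcal P$, and $\mathcal E$ implies $F_G(v+Mz)=F_G(v)$.

Next we show that $u=v+Mz$ is nearly uniform. Before the conditioning, $u$ is uniform and independent of the $x_i$. Let $\rho$ be a primitive complex cube root of unity. Then
$$\Pr[\mathcal E\mid u]=|\mathcal P|^{-t}\sum_{\mathbf P\in\mathcal P^t}\ \prod_i\mathop{\mathrm E}_{x_i}\Big[\rho^{(-1)^{u_i+e(x_i)}\,g_i\cdot\mathbf P(x_i)}\Big].$$
Let $J(\mathbf P)$ be the number of $i$ for which exactly one of $g_i\cdot\mathbf P(y_i)$ and $g_i\cdot\mathbf P(y'_i)$ is zero. Each such $i$ contributes a factor of modulus $1/2$. Hence for all $u$,
$$\Big|\,|\mathcal P|^t\Pr[\mathcal E\mid u]-1\Big|\le\Theta:=\sum_{\mathbf P\ne0}2^{-J(\mathbf P)} .$$
If $\Theta\le1/2$, then $\mathcal E$ has positive probability, and given $\mathcal E$ the vector $u$ is within $2\Theta$ of uniform.

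It remains to choose the points so that $\Theta$ is small for most $G$. Draw them independently and uniformly, and fix $\mathbf P\neq0$. With probability at least $2/3$, the function $P=g_i\cdot\mathbf P$ is nonzero. The function $1-P^2$ is also nonzero, because $P(0)=0$. By the minimum distance of Reed–Muller codes, a nonzero function of degree at most $2r$ over $\mathbf{F}_3$ is nonzero on at least a $3^{-r}$ fraction of points. Apply this to $P$ and to $1-P^2$. It follows that each $i$ is counted in $J(\mathbf P)$ independently, with probability at least $\frac23\cdot27^{-w}$.

Since $\dim\mathcal P\le\binom{d+2w}{2w}\le3^{13w}$, we get
$$\mathrm E[\Theta]\le3^{\,t\cdot3^{13w}}\exp\!\big(-27^{-w}L/3\big)\le2^{-3\sqrt L}.$$
The points are distinct and nonzero with probability at least $1/2$, because $3^d=L^3$. So some admissible choice of points has $\mathrm E_G[\Theta]\le2^{-2\sqrt L}$. By Markov's inequality, $\Theta\le2^{-\sqrt L}$ for all but a $2^{-\sqrt L}$ fraction of $G$. $\square$

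### 5.2 Programs over finite groups

A *program* over a finite group $\Gamma$ is a list of instructions [3, 4]. Each instruction reads one Boolean variable and selects one of two group elements according to its value. The output is the ordered product of the selected elements. We consider learning this $\Gamma$-valued function in time polynomial in the number of variables and the length of the program.

**Theorem 12** *Let $\Gamma$ be a fixed finite group.*

1. *If $\Gamma$ is nilpotent, programs over $\Gamma$ are PAC learnable in polynomial time.*
2. *Otherwise there is a prime $p$ dividing $|\Gamma|$ such that, under low-noise LPN over $\mathbf{F}_p$, programs over $\Gamma$ cannot be learned to error $1/4$ from uniform examples in polynomial time.*

The first part is essentially known [4, 14]. For the second we use the theorem of Schmidt and Iwasawa [16, Satz III.5.2]. It concerns a finite group $\Gamma_0$ which is not nilpotent but whose proper subgroups are all nilpotent. Such a group has the form $Q\rtimes\langle g\rangle$, where $Q$ has prime power order and $g$ has order a power of a different prime $p$. Moreover $g^p$ is central in $\Gamma_0$, and the commutators of $Q$ are central in $Q$.

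**Proof:** A nilpotent group is a direct product of $p$-groups, and we may learn each component separately. A $p$-group embeds in the upper unitriangular $r\times r$ matrices over $\mathbf{F}_p$ for some constant $r$. The output of a program is then $\prod_j(I+U_j+x_{i_j}U_j')$, with $U_j$ and $U'_j$ strictly upper triangular. Each entry of this product is a polynomial of degree less than $r$. Gaussian elimination finds polynomials of this degree which fit the examples, and Occam's razor shows that they generalize.

Now let $\Gamma$ be non-nilpotent, and let $\Gamma_0=Q\rtimes\langle g\rangle$ be a minimal non-nilpotent subgroup. Then $g$ does not centralize $Q$, so $gag^{-1}=ay$ for some $a,y\in Q$ with $y\ne1$. We claim that there is a homomorphism $\psi$ from $Q$ to its center $Z(Q)$ with $\psi(y)\ne1$, where $\psi$ is either the identity or the commutator with a fixed element.

If $Q$ is abelian, take the identity. Otherwise $Z(Q)\langle g\rangle$ is a proper subgroup of $\Gamma_0$. It is therefore nilpotent, so $g$ centralizes $Z(Q)$. If $y$ were in $Z(Q)$, we would have $a=g^pag^{-p}=ay^p$, which forces $y=1$. So $[y,b]\ne1$ for some $b\in Q$. The map $\psi(x)=[x,b]$ is a homomorphism because commutators are central. This proves the claim.

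For $u\in\mathbf{F}_p$ put $\phi(u)=\psi(g^uag^{-u}a^{-1})$. This is well defined because $g^p$ is central. We have $\phi(0)=1$ and $\phi(1)=\psi(y)\ne1$. The values of $\phi$ generate a nontrivial abelian group $V$ of order prime to $p$, so Theorem 10 applies to
$$f_A(x)=\psi\Big(\prod_i g^{(Ax)_i}\,a\,g^{-(Ax)_i}\,a^{-1}\Big).$$

Replace each variable $x_j\in\mathbf{F}_p$ by the sum of $N$ Boolean variables. The displayed expression becomes a program of polynomial length. To convert an example, replace each $x_j$ by a uniform $N$-bit string whose sum is $x_j$ modulo $p$. The resulting Boolean input is within $N2^{-\Omega(N)}$ of uniform. A learner for programs would therefore distinguish the examples of $f_A$ from uniform pairs. $\square$

The programs just constructed read each variable many times. For $S_3$ one pass suffices if the label records only acceptance. A *read-once permutation branching program of width 3* reads its variables in the order $x_1,x_2,\dots$ and permutes three states at each step. It accepts or rejects according to its final state. (For width 2 there is a polynomial-time learner [12].)

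**Theorem 13** *Under low-noise LPN over $\mathbf{F}_2$, read-once permutation branching programs of width 3 cannot be learned to error $1/4$ from uniform examples in polynomial time.*

**Proof:** Let $F$ count ones modulo 3. By Proposition 4 and Theorem 9, examples of $Y\mapsto F(Y\tilde s)$ are indistinguishable from uniform pairs.

Consider the program with states $\mathbf{Z}_3$ which starts at $0$ and reads an $L\times(n+1)$ matrix $W$ row by row. Before each row it adds $1$ to the state. It negates the state whenever it reads $W_{ij}=1$ with $\tilde s_j=1$. Let $\Sigma$ be the invertible matrix over $\mathbf{F}_2$ with $\Sigma_{ij}=1$ exactly when $j\ge i$. The final state is
$$\sum_i(-1)^{(\Sigma W\tilde s)_i}=L+F(\Sigma W\tilde s)\pmod 3 .$$
Let the program accept in state $0$. Putting $W=\Sigma^{-1}Y$, we see that its labels are indistinguishable from independent bits of mean $1/3$. Every hypothesis has error at least $1/3$ on such bits, so a learner would give a distinguisher. $\square$

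### 5.3 Juntas

Finally we return to the setting of [18]. Fix $q\ge2$ and a nonconstant $\theta:\mathbf{Z}_q\to\{0,1\}$. A *$(\theta,L,k)$-junta* takes the parities of $L$ disjoint unknown sets of $k$ variables, counts the ones modulo $q$, and applies $\theta$. Its nonconstant Fourier coefficients all have degree at least $k$.

The *sparse parity assumption* says that there is a $\delta>0$ with the following property. For every $c$ there is a $k$ such that no circuits of size $O(n^c)$ achieve advantage $1/10$, for all large $n$, against LPN over $\mathbf{F}_2$ at rate $n^{-\delta}$ with a uniform secret of weight $k$.

**Theorem 14** *If $q$ is a power of 2, there is a $c$ such that for all fixed $L$ and $k$, $(\theta,L,k)$-juntas on $n$ variables can be exactly learned from uniform examples in time $O(n^c)$. If $q$ is odd and the sparse parity assumption holds, there is no such $c$.*

**Proof:** Let $q$ be a power of 2. By Lucas' theorem, the weight of a bit vector modulo $q$ is determined by its elementary symmetric polynomials of degrees $1,2,4,\dots,q/2$ over $\mathbf{F}_2$. So the junta has $\mathbf{F}_2$-degree less than $q$. By [18, Proposition 10], a $kL$-junta of such degree can be exactly learned in time $n^{O(q)}\,\mathrm{poly}(2^{kL})$.

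Now let $q$ be odd, and suppose that $c$ exists. Choose $w\ge1$ with $\delta(w+1)>c$, and put $L=q^{6(w+1)}$ and $\eta=n^{-\delta}$. Here $L$ is constant, so we cannot afford to discard any types. We use the second part of Theorem 7, and let $\mathcal G$ be the set of all types. For large $n$, Lemma 8 applies with $\Lambda=2^L$ and gives $hK=\pi$ exactly. By (1) the sampler has error $o(n^{-c})$.

Apply Proposition 4 to samples with a secret of weight $k$, and apply $\theta$ to the labels. This gives $O(n^c)$ labeled inputs which together are within $o(1)$ of examples of a $(\theta,L,k+1)$-junta on $L(n+1)$ variables. Run the learner, with confidence $3/4$, and accept if its hypothesis is correct on $C$ further examples.

LPN samples are accepted with probability at least $3/4-o(1)$. For uniform samples the labels are independent of the inputs, and each label value has probability at least $2^{-L}$. So for a large constant $C$, uniform samples are accepted with probability at most $1/4$. After we fix the random choices, the distinguisher has size $O(n^{c'})$ with $c'$ independent of $k$. This contradicts the assumption. $\square$

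## 6 Conclusion

The main remaining problem is quantitative. The bound after Theorem 7 shows that frames for the mod-2/mod-3 function have only logarithmic radius. This is why our proof needs low noise and handles only quasipolynomially many examples.

**Question:** *Does LPN at a constant noise rate imply that the mod-2/mod-3 function is a weak pseudorandom function? Does subexponential hardness of LPN give it subexponential security?*

Theorem 12 concerns group-valued labels. If the learner sees only whether the product lies in a given set, we do not know the answer even for $\mathbf{Z}_6$. Our method also leaves open the junta proposed in [6], the XOR of a parity and a majority. More generally, we do not know whether every family of juntas which escapes both Fourier search and Gaussian elimination is hard to learn.
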